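\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbf R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbf C}
\newcommand{\Us}{\mathbf U^*}
\newcommand{\Ps}{\mathbf P^*}
\newcommand{\Ws}{\mathbf W^*}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\done}{\hfill$\Box$}

\title{Expected Linear Convergence of the Randomized Primal-Dual Coordinate Method under Local Metric Subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Support vector machines and portfolio selection lead to large convex programs with linear constraints. Zhu and Zhao (2020) proved that their randomized primal-dual coordinate (RPDC) method solves such programs at an expected linear rate if the KKT mapping is globally and strongly metrically subregular. Later results for related methods allow several solutions, but still need one error bound on everything the random iterates can reach. We prove expected linear convergence of the unmodified method, from every starting point, under \emph{local} metric subregularity and a condition at infinity. That condition holds in the setting of Zhu and Zhao, and it is automatic when the primal domain is bounded. The multipliers need not be bounded. Local subregularity is also necessary. For polyhedral domains, quadratically growing objectives and bounded multiplier sets, we determine exactly when the method has an expected linear rate. With no condition at infinity the rate is still linear almost surely, but on a basis pursuit problem in three variables the expected error decays no faster than a power of the iteration count.
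\end{abstract}

\section{Introduction}
We study the linear constrained convex program
\[
\mbox{(P):}\qquad \min\; F(u)=G(u)+\sum_{i=1}^N J_i(u_i)\quad\mbox{s.t.}\quad Au=b,\quad u\in\mathbf U=\mathbf U_1\times\cdots\times\mathbf U_N .
\]
The variable $u\in\RR^n$ has $N\ge2$ blocks, and $A=(A_1,\dots,A_N)\in\RR^{m\times n}$ is split accordingly. The sets $\mathbf U_i$ are closed and convex, $G$ is convex and smooth, and the convex functions $J_i$ may be nonsmooth.

\subsection{Motivation}
The two applications in \cite{ZZ} show why a global error bound is too much to assume.

\subsubsection{Support vector machine}
For labels $\zeta\in\{-1,1\}^n$, a kernel matrix $Q\succeq0$ and a bound $\bar c>0$, the dual training problem is
\[
\mbox{(SVM)}\qquad \min_{u\in[0,\bar c]^n}\ \tfrac12u^\top Qu-\mathbf 1^\top u\quad\mbox{s.t.}\quad\zeta^\top u=0 .
\]
Its KKT residual can stay bounded while the multiplier tends to infinity. Global strong metric subregularity therefore fails for every instance, contrary to \cite[Proposition 1]{ZZ}; see Proposition~\ref{p:svm}.

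\subsubsection{Machine learning portfolio problem}
For a covariance matrix $\Sigma\succ0$, mean returns $\pi$, a target $\pi_0$ and $\lambda\ge0$, the sparse portfolio problem is
\[
\mbox{(MLP)}\qquad \min_{u\in\RR^n}\ \tfrac12u^\top\Sigma u+\lambda\|u\|_1\quad\mbox{s.t.}\quad\pi^\top u=\pi_0,\quad\mathbf 1^\top u=1 .
\]
We shall see that RPDC has an expected linear rate here, and that forbidding short sales can destroy this property, although a local error bound holds in both cases.

\subsection{Related works}
RPDC \cite{ZZ} is a random block version of the augmented Lagrangian decomposition method of Cohen and Zhu \cite{CZ}; a similar scheme appears in \cite{GXZ}. It uses a core function $K$ and $D(v,u)=K(v)-K(u)-\langle\nabla K(u),v-u\rangle$. At iteration $k$ it draws $i$ uniformly from $\{1,\dots,N\}$, independently of the past, and computes
\[
\mbox{\bf RPDC}\quad\left\{
\begin{array}{l}
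q^k=p^k+\gamma(Au^k-b),\\[2pt]
u^{k+1}=\arg\min\limits_{u\in\mathbf U}\ \langle\nabla_iG(u^k)+A_i^\top q^k,u_i\rangle+J_i(u_i)+\frac1\epsilon D(u,u^k),\\[2pt]
p^{k+1}=p^k+\rho(Au^{k+1}-b).
\end{array}\right.
\]
Note that $q^{k+1}=q^k+\rho(Au^{k+1}-b)+\gamma A(u^{k+1}-u^k)$. For $\gamma=N\rho$ and a diagonal quadratic $K$, this is the method PURE-CD \cite{AFC20} applied to (P) with uniform sampling and dense $A$. If also $G=0$, it is the stochastic primal-dual hybrid gradient method (SPDHG) \cite{CERS} in the form studied in \cite{LM}. Our results cover these cases with their usual step sizes.

Theorem 3 of \cite{ZZ} gives expected linear convergence under global strong metric subregularity, which forces the saddle point to be unique. The closest other results are those of Latafat, Freris and Patrinos \cite{LFP} and Alacaoglu, Fercoq and Cevher \cite{AFC20,AFC22}. They do not need uniqueness, but they need subregularity with one constant on a set that contains the iterates almost surely. For piecewise linear-quadratic problems this is ensured by assuming compact primal \emph{and} dual domains. The dual domain of (P) is $\RR^m$, so that assumption is never available here. The obstacle is the control of rare, distant excursions \cite{AFC22}, and it is described in \cite[Section 4.2]{AFC20} as a fundamental limitation of the existing analyses.

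Other results change the algorithm or the mode of convergence. Restarted stochastic primal-dual methods converge linearly under sharpness or growth conditions \cite{LY,XL}. Yang, Jiang, Liu and Yue \cite{YJLY} obtain asymptotic almost sure rates from local error bounds, for algorithms whose merit function decreases on every path; their rates in expectation use global bounds. For deterministic methods, which make no random excursions, the link between local subregularity and linear convergence is known in both directions \cite{LFP,LTT,Jiang}.

\subsection{Main contributions and outline}
\begin{itemize}
\item[(i)] We prove expected linear convergence of RPDC under local metric subregularity and regularity at infinity (Theorem~\ref{t:main}). This contains \cite[Theorem 3]{ZZ} and covers every locally subregular problem with a bounded primal domain. It allows blockwise step sizes and improves the guaranteed contraction of \cite{ZZ} from order $N^{-3}$ to order $N^{-1}$ per iteration.
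\item[(ii)] We prove two necessary conditions (Theorem~\ref{t:nec}). They give exact characterizations of expected linear convergence on bounded domains and on a large class of polyhedral domains (Corollary~\ref{c:iff}).
\item[(iii)] Local subregularity alone gives an almost sure linear rate (Theorem~\ref{t:as}), but not an expected one (Theorem~\ref{t:bp}). Thus the compactness assumption above can be removed on the dual side, while on the primal side the obstacle belongs to the algorithm itself.
\item[(iv)] We obtain expected linear convergence on all SVM and feasible MLP instances, with no nondegeneracy assumption.
\end{itemize}
Section~\ref{s:pre} fixes the setting. Section~\ref{s:conv} derives descent inequalities and the almost sure rate. Section~\ref{s:lin} contains the main theorem and the converse results, Section~\ref{s:app} treats the applications, and Section~\ref{s:ccl} concludes. All proofs are in the supplementary material.

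\section{Preliminaries}\label{s:pre}
\subsection{Notations and assumptions}
Norms are Euclidean or spectral. We add the indicator of $\mathbf U_i$ to $J_i$ and write $J=\sum_iJ_i$ and $\CC=\operatorname{dom}J=\CC_1\times\cdots\times\CC_N$. Starting points are deterministic and lie in $\CC\times\RR^m$.

\begin{assumption}\label{a:1}
{\rm(H$_1$)} Each $J_i$ is proper, convex and lower semicontinuous.\\
{\rm(H$_2$)} On $\mathbf U$, $G$ is convex, $\nabla G$ is $B_G$-Lipschitz, and $\nabla_iG$ is $L_i$-Lipschitz in $u_i$.\\
{\rm(H$_3$)} The Lagrangian $L(u,p)=F(u)+\langle p,Au-b\rangle$ has a saddle point.
\end{assumption}

\begin{assumption}\label{a:2}
{\rm(i)} $K(u)=\sum_iK_i(u_i)$, where $K_i$ is $\beta_i$-strongly convex on $\mathbf U_i$, and $\nabla K$ is $B$-Lipschitz on $\mathbf U$.\\
{\rm(ii)} The parameters $\epsilon,\gamma,\rho$ are positive, and for some $a,a'>0$,
\[
\beta_i/\epsilon-L_i-\gamma\|A_i\|^2\ge2a\quad(i=1,\dots,N),\qquad \gamma-(N-\tfrac12)\rho\ge a' .
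\]
\end{assumption}

Both assumptions are in force throughout. The parameter rule of \cite{ZZ}, which uses $B_G$ and $\|A\|$ in place of $L_i$ and $\|A_i\|$, implies (ii). Additivity of $K$ makes each step change only one block, and the proofs in \cite{ZZ} use it too. We put $\tau=N\rho$ and note that $(N-1)\rho<\gamma$.

\subsection{The KKT mapping and local metric subregularity}
For $w=(u,p)$ let
\[
H(w)=\begin{pmatrix}\partial F(u)+A^\top p\\ b-Au\end{pmatrix},\qquad h(w)=\dist(0,H(w))\in[0,\infty],
\]
where $\partial F=\nabla G+\partial J$. The mapping $H$ is maximal monotone, being the sum of a subdifferential and a skew affine map. Its zeros are the saddle points, and they form a closed convex set $\Ws=\Us\times\Ps$. If $F^*$ is the optimal value and $(u^*,p^*)\in\Ws$, then $L(u^*,p)=F^*\le L(u,p^*)$ for all $(u,p)$.

\begin{definition}[Local metric subregularity]\label{d:lms}
$H$ is locally subregular if there are $\kappa,\eta>0$ such that $\dist(w,\Ws)\le\kappa h(w)$ whenever $\dist(w,\Ws)\le\eta$. It is globally subregular if the inequality holds for all $w$.
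\end{definition}

The hypothesis of \cite{ZZ} is global subregularity with $\Ws$ a singleton. If $\Ws$ is compact, a finite covering shows that local subregularity is just ordinary metric subregularity at each saddle point.

Local subregularity always holds when $F$ is piecewise linear-quadratic (PLQ). In that case the graph of $H$ is a finite union of polyhedra \cite[Proposition 12.30]{RW}. Robinson's theorem \cite[Proposition 1]{Rob} then gives $\kappa',\eta'>0$ such that $\dist(w,\Ws)\le\kappa'h(w)$ whenever $h(w)\le\eta'$, and one can take $\eta=1$ and $\kappa=\max\{\kappa',1/\eta'\}$.

Far from $\Ws$, monotonicity gives the following standard consequence.

\begin{lemma}[Truncated error bound]\label{l:trunc}
If $H$ is locally subregular, then $\min\{\dist(w,\Ws),\eta\}\le\kappa h(w)$ for all $w$.
\end{lemma}

A positive constant is called \emph{structural} if it depends only on $\epsilon,\gamma,\tau,a,a',B,B_G,\|A\|$ and on the constants in Definitions~\ref{d:lms} and~\ref{d:inf}, when these are assumed. It does not depend on the starting point, and it has no further dependence on $N$. The constants $d_1,\dots,d_6$ below are structural.

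\section{Convergence analysis of RPDC under local metric subregularity}\label{s:conv}
For a point $w=(u,p)\in\CC\times\RR^m$, set
\[
r=Au-b,\qquad q=p+\gamma r,\qquad y=p-\rho r .
\]
The update of all blocks at once, and the associated residual $\delta\ge0$, are
\[
\hat u=\arg\min_{v\in\mathbf U}\ \langle\nabla G(u)+A^\top q,v\rangle+J(v)+\tfrac1\epsilon D(v,u),\qquad \delta^2=\|\hat u-u\|^2+\|r\|^2 .
\]
A superscript $+$ refers to the result of one RPDC step from $w$, and $\EE_i$ is the mean over the drawn block. Thus $u^+$ is $u$ with $u_i$ replaced by $\hat u_i$. The variable $y$ is convenient because
\begin{equation}\label{e:y}
y^+=p=y+\rho r
\end{equation}
does not depend on the drawn block. For $w'=(u',p')\in\CC\times\RR^m$ define
\[
\phi(w,w')=\frac1\epsilon D(u',u)+\frac{\|y-p'\|^2}{2\tau}+L(u,y)-F^*+\chi\|r\|^2,\qquad
\chi=\frac{(2N-1)\rho+(N-2)\gamma}{2N}.
\]
Assumption~\ref{a:2} gives $0<\chi\le\gamma/2-a'/N$. For $w'\in\Ws$, the function $\epsilon\phi$ is the Lyapunov function of \cite{ZZ} written in the variable $y$. The next two lemmas are versions of Lemmas 1--3 of \cite{ZZ}, with block constants as in \cite{AFC20}.

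\begin{lemma}[Bounds on $\phi$]\label{l:bounds}
For every $w^*=(u^*,p^*)\in\Ws$, the quantity $\phi_0=\phi(w,w^*)-[L(u,p^*)-F^*]$ satisfies
\begin{itemize}
\item[\rm(i)] $\phi_0\ge a\|u-u^*\|^2+\|y-p^*+\tau r\|^2/(2\tau)$;
\item[\rm(ii)] $d_1\big(\|w-w^*\|^2+\|y-p^*\|^2\big)\le\phi_0\le d_2\|w-w^*\|^2$.
\end{itemize}
\end{lemma}

\begin{lemma}[One-step inequality]\label{l:step}
For every $w'\in\CC\times\RR^m$,
\[
N\big[\phi(w,w')-\EE_i\phi(w^+,w')\big]\ge L(u,p')-L(u',q)+d_3\delta^2 .
\]
\end{lemma}

Following \cite{AFC20}, we handle multiple solutions by setting $V(w)=\min_{w^*\in\Ws}\phi(w,w^*)$. The minimum is attained at $\bar w=(\bar u,\bar p)$, where $\bar u$ minimizes $D(\cdot,u)$ on $\Us$ and $\bar p$ is the projection of $y$ onto $\Ps$. Write
\[
R=\|y-\bar p\|,\qquad \ell=L(u,\bar p)-F^*\ge0,\qquad \Psi=\ell+\delta^2+\min\{R^2,R\}.
\]
Then
\begin{equation}\label{e:V}
V(w)=\frac{D(\bar u,u)}\epsilon+\frac{R^2}{2\tau}+\ell+\langle y-\bar p,r\rangle+\chi\|r\|^2\ \ge\ \ell+d_1\big(\dist^2(w,\Ws)+R^2\big).
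\end{equation}

Taking $w'=\bar w$ in Lemma~\ref{l:step} shows a decrease of order $\ell+\delta^2$. On SVM this stays bounded as $R\to\infty$, which is too weak. We gain a term of order $R$ by optimizing over $u'$. This produces the smoothed gap of \cite{TFC}, whose use together with error bounds is due to Fercoq \cite{Fer}.

\begin{lemma}[Descent inequality for $V$]\label{l:drift}
If $H$ is locally subregular, then
\[
{\rm(i)}\quad \EE_iV(w^+)\le V(w)-\frac{d_4}N\Psi,\qquad\qquad{\rm(ii)}\quad h(\hat u,y)\le d_5\delta .
\]
\end{lemma}

\begin{theorem}[Almost sure linear convergence]\label{t:as}
If $H$ is locally subregular, there is a structural $\sigma_0\le1$ such that, for every $w^0$,
\begin{itemize}
\item[\rm(i)] $\sup_k(1-\sigma_0/N)^{-k}V(w^k)<\infty$ almost surely;
\item[\rm(ii)] $\EE\min\{V(w^k),1\}\le NV(w^0)/(\sigma_0(k+1))$ for all $k$.
\end{itemize}
\end{theorem}

\section{Expected linear convergence of RPDC}\label{s:lin}
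\begin{definition}[Expected linear rate]\label{d:rate}
RPDC has an expected linear rate if there is $\alpha\in(0,1)$ with the following property. For every $\varrho>0$ there is $\Gamma_\varrho<\infty$ such that
\[
\EE\dist^2(w^k,\Ws)\le\Gamma_\varrho\,\alpha^kV(w^0)\qquad\mbox{for all $k$, whenever }\dist(w^0,\Ws)\le\varrho .
\]
\end{definition}
As in \cite{ZZ}, the factor $\alpha$ is the same for all starting points.

\subsection{Sufficient conditions}
In some directions the multiplier can only move at bounded speed. Our condition at infinity asks for no error bound in those directions.

\begin{definition}[Regularity at infinity]\label{d:inf}
{\rm(P)} is regular at infinity if there are an orthogonal projector $\Pi$ on $\RR^m$ and numbers $M,\kappa_\infty>0$ such that, with $s(p)=\dist(\Pi p,\Pi\Ps)$,
\begin{itemize}
\item[\rm(R$_1$)] $\|\Pi(Au-b)\|\le M$ for all $u\in\CC$;
\item[\rm(R$_2$)] $\dist^2(w,\Ws)\le s(p)^2+\kappa_\infty^2\big(1+h(w)^2\big)$ for all $w=(u,p)$.
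\end{itemize}
\end{definition}

The condition is easy to check for the following class of problems. This assumption is used only where it is mentioned.

\begin{assumption}\label{a:3}
$\CC$ is a polyhedron, with recession cone $\rec\CC$, and for some $b_0>0$:\\
{\rm(i)} $F(u')-F(u)\le b_0(1+\|u'-u\|)(1+\|u\|+\|u'\|)$ for all $u,u'\in\CC$;\\
{\rm(ii)} $F(u)\ge\|u\|^2/b_0-b_0$ for all feasible $u$.
\end{assumption}
Part (i) holds if $J$ is Lipschitz on $\CC$ or PLQ. Part (ii) holds if $F$ is strongly convex or the feasible set is bounded.

\begin{proposition}\label{p:inf}
{\rm(P)} is regular at infinity in each of the following cases:
\begin{itemize}
\item[\rm(i)] $H$ is globally subregular, with $\Pi=0$;
\item[\rm(ii)] $\CC$ is bounded, with $\Pi=I$;
\item[\rm(iii)] Assumption~\ref{a:3} holds and the cone $A(\rec\CC)$ is a linear subspace.
\end{itemize}
\end{proposition}

From now on $s=s(y)\le R$ and $s^+=s(y^+)$. The next lemma says that $s$ moves slowly, and that $\Psi$ controls all of $V$ except the part $s^2/(2\tau)$.

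\begin{lemma}[The slow part of $V$]\label{l:slow}
Let $H$ be locally subregular and {\rm(P)} regular at infinity. Then $|s^+-s|\le\tau M/N$, and
$|V(w)-t^2/(2\tau)|\le d_6\Psi$ for every $t$ between $s$ and $s^+$.
\end{lemma}

A classical way to treat a variable with bounded increments and negative drift is to exponentiate it \cite{Haj}. Here the drift is known for $V$, while only the increments of $s$ are bounded. We combine the two in a function that is exponential in $s$ and affine in $V$:
\[
\Phi(w)=e^{\theta s}\,V(w)-\frac\theta{2\tau}\int_0^st^2e^{\theta t}\,dt .
\]

\begin{lemma}[Bounds on $\Phi$ and contraction]\label{l:Phi}
Under the hypotheses of Lemma~\ref{l:slow}, there are structural $\theta,\sigma$ such that, for all $w\in\CC\times\RR^m$,
\[
{\rm(i)}\quad\tfrac12V(w)\le\Phi(w)\le e^{\theta s}V(w),\qquad\qquad{\rm(ii)}\quad\EE_i\Phi(w^+)\le e^{-\sigma/N}\Phi(w).
\]
\end{lemma}

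\begin{theorem}[Expected linear convergence under local metric subregularity]\label{t:main}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold, let $H$ be locally subregular, and let {\rm(P)} be regular at infinity. With the structural constants $\theta,\sigma$ of Lemma~\ref{l:Phi} and $s_0=s(y^0)$, every run of RPDC satisfies
\begin{equation}\label{e:main}
d_1\,\EE\dist^2(w^k,\Ws)\le\EE V(w^k)\le2\exp\Big(\theta s_0-\frac{\sigma k}N\Big)V(w^0)\qquad\mbox{for all }k\ge0 .
\end{equation}
In particular, RPDC has an expected linear rate with $\alpha=e^{-\sigma/N}$.
\end{theorem}

\begin{corollary}[R-linear rate of the iterates]\label{c:R}
Under the hypotheses of Theorem~\ref{t:main}, there is a random saddle point $w^\infty$ with $\EE\|w^k-w^\infty\|^2=O(\alpha^k)$.
\end{corollary}

Under the hypothesis of \cite{ZZ} we have $\Pi=0$ and $\Phi=V=\phi(\cdot,w^*)$, so Lemma~\ref{l:Phi}(ii) gives their Theorem 3. The factor obtained in their proof satisfies $1-\alpha\le\epsilon\gamma/N^3$. For $\rho=\gamma/(2N)$ we may take $\tau=a'=\gamma/2$, and then our $1-\alpha$ has order $1/N$. This order cannot be improved in general, because a given block is still untouched after $k$ steps with probability $(1-1/N)^k$.

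By \eqref{e:main}, we have $\EE V(w^k)\le\omega V(w^0)$ once $k\ge(N/\sigma)\,(\theta s_0+\log(2/\omega))$. The term of order $Ns_0$ is unavoidable, since $s(y^k)\ge s_0-k\tau M/N$ on every path.

\subsection{Necessary conditions}
Part (i) of the next theorem is a randomized counterpart of the deterministic converse results in \cite{LTT,Jiang}. The obstruction in part (ii) is caused by the sampling.

\begin{theorem}[Necessity]\label{t:nec}
Suppose that RPDC has an expected linear rate. Then:
\begin{itemize}
\item[\rm(i)] $H$ is locally subregular;
\item[\rm(ii)] if $\Ps$ is bounded, every function $u\mapsto\langle z,Au\rangle$, $z\in\RR^m$, that is bounded below on $\CC$ is also bounded above on $\CC$.
\end{itemize}
\end{theorem}

\begin{corollary}[Exact characterizations]\label{c:iff}
\mbox{}
\begin{itemize}
\item[\rm(i)] Let $\CC$ be bounded. RPDC has an expected linear rate if and only if $H$ is locally subregular.
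\item[\rm(ii)] Let Assumption~\ref{a:3} hold and let $\Ps$ be bounded. RPDC has an expected linear rate if and only if $H$ is locally subregular and $A(\rec\CC)$ is a linear subspace.
\end{itemize}
\end{corollary}

Neither criterion depends on the core function or on the admissible step sizes. The next example satisfies all the conditions in (ii) except Assumption~\ref{a:3}(ii). It rules out even a linear rate that depends on the starting point.

\begin{theorem}[Local subregularity alone is not sufficient]\label{t:bp}
Consider
\[
\min_{u\in\RR^3}\ |u_1|+2|u_2|+|u_3|\quad\mbox{\rm s.t.}\quad u_1+u_2=1 .
\]
This problem is PLQ, and its only saddle point is $u^*=(1,0,0)$, $p^*=-1$. Run RPDC from $w^0=0$ with $N=3$, $K=\frac12\|\cdot\|^2$ and any parameters satisfying Assumption~\ref{a:2}. Then there is $\nu>0$ such that
\[
\PP\big(\|u^k-u^*\|\ge\tfrac13\big)\ge k^{-\nu}\qquad\mbox{for all large }k .
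\]
\end{theorem}

By Theorem~\ref{t:as}, this probability is also $O(1/k)$, and almost every path converges linearly. The choice $\gamma=3\rho$ is admissible, so the lower bound applies to SPDHG as well.

\section{Support vector machine and machine learning portfolio problems}\label{s:app}
The following statements hold for all blocks, core functions and parameters satisfying Assumption~\ref{a:2}.

\subsection{Support vector machine problem}
\begin{proposition}\label{p:svm}
{\rm(i)} If $m\ge1$ and $\CC$ and $\Ps$ are bounded, then $H$ is not globally subregular. In particular, no instance of {\rm(SVM)} satisfies the hypothesis of {\rm\cite[Theorem 3]{ZZ}}.\\
{\rm(ii)} RPDC has an expected linear rate on every instance of {\rm(SVM)}.
\end{proposition}
Part (ii) allows a singular kernel matrix, and it does not require a solution with a component in $(0,\bar c)$. It supplies a proof of the linear convergence observed in the SVM experiments of \cite{ZZ}.

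\subsection{Machine learning portfolio problem}
\begin{proposition}\label{p:mlp}
{\rm(i)} RPDC has an expected linear rate on every feasible instance of {\rm(MLP)}.\\
{\rm(ii)} Let $F$ be linear or convex quadratic on $\CC=\RR^n_+$, and let the feasible set and $\Ps$ be bounded. Then RPDC does not have an expected linear rate. It does have one after $\RR^n_+$ is replaced by a box $[0,\bar c]^n$ containing the feasible set.
\end{proposition}
An example of (ii) is the long-only minimum variance problem $\min\{\frac12u^\top\Sigma u:\mathbf 1^\top u=1,\ u\ge0\}$, whose multiplier is unique. The redundant bounds $u_j\le1$ restore the rate.

\section{Conclusions}\label{s:ccl}
For problems that are regular at infinity, RPDC has an expected linear rate exactly when the KKT mapping is locally subregular. This includes all problems with a bounded primal domain. Without a condition at infinity, rare excursions can make the expected error polynomial even though almost every path converges linearly. We do not claim that regularity at infinity is necessary outside the classes in Corollary~\ref{c:iff}, and we have not determined the best exponent in Theorem~\ref{t:bp}.

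\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

The letter $c$ denotes a positive constant that may change from one occurrence to the next. It is structural, except in the proof of Proposition~\ref{p:inf}, where it may depend on all the data of (P). Each $w^k$ takes finitely many values, so all expectations are finite. We often use the optimality condition of $\hat u$,
\begin{equation}\label{e:opt}
-\nabla G(u)-A^\top q-\tfrac1\epsilon\big[\nabla K(\hat u)-\nabla K(u)\big]\in\partial J(\hat u),
\end{equation}
which also holds block by block, and the elementary bounds
\begin{equation}\label{e:elem}
\|w^+-w\|\le c\,\delta,\qquad D(\bar u,u)\le\tfrac B2\dist^2(u,\Us).
\end{equation}

\section{Proof of Lemma~\ref{l:trunc}}
We may assume that $\dist(w,\Ws)>\eta$ and $h(w)<\infty$. Let $w_0=w$, and let $v_0\in H(w)$ have norm $h(w)$. For $\lambda>0$ define
\[
w_{j+1}=(I+\lambda H)^{-1}w_j,\qquad v_{j+1}=(w_j-w_{j+1})/\lambda\in H(w_{j+1}).
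\]
Monotonicity gives $\langle v_j-v_{j+1},v_{j+1}\rangle\ge0$. Hence $\|v_j\|\le h(w)$ for all $j$, and every step has length at most $\lambda h(w)$.

In finite dimension, the proximal point iterates of a maximal monotone mapping that has a zero converge to a zero \cite[Theorem 1]{Roc}. Let $j\ge1$ be the first index with $\dist(w_j,\Ws)\le\eta$. Then
\[
\eta-\lambda h(w)\le\dist(w_j,\Ws)\le\kappa\|v_j\|\le\kappa h(w).
\]
Now let $\lambda\to0$.\done

\section{Proof of Lemma~\ref{l:bounds}}
Since $L(u,y)=L(u,p^*)+\langle y-p^*,r\rangle$, completing the square gives
\[
\phi_0=\frac1\epsilon D(u^*,u)+\frac{\|y-p^*+\tau r\|^2}{2\tau}+\Big(\chi-\frac\tau2\Big)\|r\|^2 .
\]
From $(N-1)\rho<\gamma$ and $r=\sum_iA_i(u_i-u_i^*)$ we obtain
\[
\chi-\frac\tau2=\frac{(N-2)\gamma-(N-1)^2\rho}{2N}\ge-\frac\gamma{2N},\qquad
\|r\|^2\le N\sum_i\|A_i\|^2\|u_i-u_i^*\|^2 .
\]
Also $D(u^*,u)\ge\sum_i\frac{\beta_i}2\|u_i-u_i^*\|^2$, so Assumption~\ref{a:2} gives (i).

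Both $y-p^*$ and $p-p^*$ differ from $y-p^*+\tau r$ by at most $\tau\|A\|\|u-u^*\|$ in norm. With (i) this gives the lower bound in (ii). With the formula for $\phi_0$ and $\chi\le\gamma/2$ it gives the upper bound.\done

\section{Proof of Lemma~\ref{l:step}}
\emph{Step 1: the primal update.} Let $g=\nabla G(u)+A^\top q$, and suppose that block $i$ is drawn. Block $i$ of \eqref{e:opt} and the three-point identity for $D$ give
\begin{align*}
\tfrac1\epsilon\big[D(u',u)-D(u',u^+)-D(u^+,u)\big]\ge{}&\big[\langle g_i,\hat u_i-u_i\rangle+J_i(\hat u_i)-J_i(u_i)\big]\\
&+\big[\langle g_i,u_i-u_i'\rangle+J_i(u_i)-J_i(u_i')\big].
\end{align*}
The first bracket on the right is at least $L(u^+,q)-L(u,q)-\frac{L_i}2\|u^+-u\|^2$. By convexity of $G$, the mean of the second is at least $[L(u,q)-L(u',q)]/N$. Assumption~\ref{a:2} gives
\[
\tfrac1\epsilon D(u^+,u)-\tfrac{L_i}2\|u^+-u\|^2\ge a\|u^+-u\|^2+\tfrac\gamma2\|r^+-r\|^2 .
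\]
Since $\EE_i\|u^+-u\|^2=\|\hat u-u\|^2/N$, we arrive at
\begin{align}
\tfrac1\epsilon\big[D(u',u)-\EE_iD(u',u^+)\big]\ge{}&\EE_iL(u^+,q)-\big(1-\tfrac1N\big)L(u,q)-\tfrac1NL(u',q)\notag\\
&+\tfrac aN\|\hat u-u\|^2+\tfrac\gamma2\EE_i\|r^+-r\|^2 .\label{e:primal}
\end{align}

\emph{Step 2: the dual update.} By \eqref{e:y},
\begin{equation}\label{e:dual}
\frac{\|y-p'\|^2-\|y^+-p'\|^2}{2\tau}=\frac{L(u,p')-L(u,y)}N-\frac\rho{2N}\|r\|^2 .
\end{equation}

\emph{Step 3: the sum.} Add \eqref{e:primal} and \eqref{e:dual}, and substitute
\begin{gather*}
L(u^+,q)=L(u^+,y^+)+\gamma\langle r,r^+\rangle,\qquad L(u,q)=L(u,y)+(\gamma+\rho)\|r\|^2,\\
\langle r,r^+\rangle+\tfrac12\|r^+-r\|^2=\tfrac12\|r\|^2+\tfrac12\|r^+\|^2 .
\end{gather*}
The coefficient of $\|r\|^2$ on the right becomes $\frac\gamma2-(1-\frac1N)(\gamma+\rho)-\frac\rho{2N}=-\chi$. Therefore
\[
\phi(w,w')-\EE_i\phi(w^+,w')\ge\frac{L(u,p')-L(u',q)}N+\frac aN\|\hat u-u\|^2+\Big(\frac\gamma2-\chi\Big)\EE_i\|r^+\|^2 .
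\]
Finally, $\gamma/2-\chi\ge a'/N$ and $\|r\|^2\le2\|r^+\|^2+2\|A\|^2\|\hat u-u\|^2$. The lemma follows with $d_3=\min\{a/(1+2\|A\|^2),\,a'/2\}$.\done

\section{Proof of Lemma~\ref{l:drift}}
\emph{Step 1: a free comparison point.} Let $u'\in\CC$ and $w'=(u',\bar p)$. For any point $\tilde w=(\tilde u,\tilde p)$,
\[
\phi(\tilde w,\bar w)-\phi(\tilde w,w')=\tfrac1\epsilon\big[K(\bar u)-K(u')+\langle\nabla K(\tilde u),u'-\bar u\rangle\big].
\]
We use this at $\tilde w=w$ and $\tilde w=w^+$. Additivity of $K$ gives $\EE_i\nabla K(u^+)-\nabla K(u)=[\nabla K(\hat u)-\nabla K(u)]/N$. Moreover,
\[
V(w^+)\le\phi(w^+,\bar w),\qquad L(u',q)=L(u',y)+(\gamma+\rho)\langle r,A(u'-\bar u)\rangle .
\]
With $b_1=B/\epsilon+2\gamma\|A\|$, Lemma~\ref{l:step} now yields
\[
N\big[V(w)-\EE_iV(w^+)\big]\ge\ell+F^*-L(u',y)+d_3\delta^2-b_1\delta\|u'-\bar u\| .
\]
Put $\mu=b_1^2/d_3$, apply Young's inequality to the last term, and maximize over $u'$. The result is
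\begin{equation}\label{e:gap}
N\big[V(w)-\EE_iV(w^+)\big]\ge\ell+\tfrac{d_3}2\delta^2+\psi(y),\qquad
\psi(z)=\max_{u'\in\CC}\Big\{F^*-L(u',z)-\tfrac\mu2\|u'-\bar u\|^2\Big\}.
\end{equation}

\emph{Step 2: growth of $\psi$.} The function $\psi$ is convex and $\psi(\bar p)=0$. If $R=0$, then (i) follows from \eqref{e:gap}. Otherwise let $t=\min\{R,\eta\}$ and $z=\bar p+\frac tR(y-\bar p)$. Since $\bar p$ is the projection of $y$ onto $\Ps$, we have $\dist(z,\Ps)=t$.

Let $v$ be the maximizer in $\psi(z)$. Its optimality condition shows that $\big(\mu(\bar u-v),\,A(\bar u-v)\big)\in H(v,z)$. By Lemma~\ref{l:trunc},
\[
t\le\min\{\dist((v,z),\Ws),\eta\}\le\kappa(\mu+\|A\|)\|v-\bar u\| .
\]
The function being maximized is $\mu$-strongly concave and vanishes at $\bar u$. Hence $\psi(z)\ge\frac\mu2\|v-\bar u\|^2\ge ct^2$. Convexity of $\psi$ then gives
\[
\psi(y)\ge\frac Rt\,\psi(z)\ge cR\min\{R,\eta\}\ge c\min\{R^2,R\}.
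\]
Together with \eqref{e:gap}, this proves (i).

\emph{Step 3: the residual.} By \eqref{e:opt}, the set $H(\hat u,y)$ contains the vector
\[
\begin{pmatrix}\nabla G(\hat u)-\nabla G(u)-(\gamma+\rho)A^\top r-\frac1\epsilon[\nabla K(\hat u)-\nabla K(u)]\\ -r-A(\hat u-u)\end{pmatrix},
\]
whose norm is at most $c\delta$. This proves (ii).\done

\section{Proof of Theorem~\ref{t:as} (Almost sure linear convergence)}
Suppose first that $\kappa d_5\delta<\eta$. Lemmas~\ref{l:trunc} and~\ref{l:drift}(ii) give $\dist((\hat u,y),\Ws)\le\kappa d_5\delta$, so $\dist(u,\Us)+R\le c\delta$. By \eqref{e:V} and \eqref{e:elem}, $V(w)\le\ell+c\delta^2\le c\Psi$. In the opposite case, $\Psi\ge\delta^2\ge\eta^2/(\kappa d_5)^2$. So Lemma~\ref{l:drift}(i) gives, for a structural $\sigma_0\le1$,
\[
\EE_iV(w^+)\le V(w)-\frac{\sigma_0}N\min\{V(w),1\}.
\]
Summing, we get $\sum_k\EE\min\{V(w^k),1\}\le NV(w^0)/\sigma_0$. The terms of this series are nonincreasing, by Jensen's inequality for the concave nondecreasing function $\min\{\cdot,1\}$. This proves (ii).

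Convergence of the series also shows that, almost surely, $V(w^k)>1$ for only finitely many $k$. Let $n_k$ be the number of $j<k$ with $V(w^j)\le1$. Then $(1-\sigma_0/N)^{-n_k}V(w^k)$ is a nonnegative supermartingale, so it is almost surely bounded. Since $k-n_k$ is almost surely bounded too, (i) follows.\done

\section{Proof of Proposition~\ref{p:inf}}
Case (i) is immediate. In case (ii), $Au-b$ is bounded on $\CC$. For $u\in\CC$ we have $\dist^2(w,\Ws)\le s(p)^2+(\operatorname{diam}\CC)^2$, and for $u\notin\CC$ we have $h(w)=\infty$.

Consider case (iii). Write $\CC=\CC^\circ+\rec\CC$ with a polytope $\CC^\circ\subset\CC$. Let $\mathcal K=A(\rec\CC)$, and let $\Pi$ be the projector onto $\mathcal K^\perp$. Then (R$_1$) holds. We claim that
\begin{equation}\label{e:coarse}
\|u\|+\|(I-\Pi)p\|\le c\,(1+h(w))\qquad\mbox{for all }w .
\end{equation}
Let $h=h(w)<\infty$, and let $(v_u,v_p)\in H(w)$ have norm $h$. Put $\xi=v_u-A^\top p\in\partial F(u)$ and $z=(I-\Pi)p\in\mathcal K$. Then $\|Au-b\|\le h$, and
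\[
\langle\xi,d\rangle=\langle v_u,d\rangle-\langle z,Ad\rangle\qquad\mbox{for all }d\in\rec\CC .
\]

\emph{Step 1: a bound on $z$.} Fix preimages in $\rec\CC$ of the vectors of an orthonormal basis of $\mathcal K$ and of their negatives. If $z\ne0$, a nonnegative combination of them gives $d\in\rec\CC$ with $Ad=-z/\|z\|$ and $\|d\|\le c$. By Assumption~\ref{a:3}(i),
\[
\|z\|=\langle\xi,d\rangle-\langle v_u,d\rangle\le F(u+d)-F(u)+ch\le c(1+h+\|u\|).
\]

\emph{Step 2: a bound on $u$.} Put $X=(1+h)(1+h+\|u\|)$. Write $u=u^\circ+d^\circ$ with $u^\circ\in\CC^\circ$ and $d^\circ\in\rec\CC$. Then $\|d^\circ\|\le c+\|u\|$ and $\|Ad^\circ\|\le c+h$. Assumption~\ref{a:3}(i) shows that $F$ is bounded above on $\CC^\circ$, so
\[
F(u)\le F(u^\circ)+\langle\xi,d^\circ\rangle\le c+h\|d^\circ\|+\|z\|\|Ad^\circ\|\le cX .
\]
Since $\CC$ is a polyhedron, Hoffman's bound \cite{Hof} gives a feasible $\tilde u$ with $\|\tilde u-u\|\le c\|Au-b\|\le ch$. Assumption~\ref{a:3}(i) gives $F(\tilde u)\le cX$, and Assumption~\ref{a:3}(ii) then gives $\|\tilde u\|^2\le cX$. Hence $\|u\|^2\le cX$, which implies $\|u\|\le c(1+h)$. With Step 1, this proves \eqref{e:coarse}.

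\emph{Step 3: conclusion.} Apply \eqref{e:coarse} to $w$ and to any $w^*\in\Ws$, where $h(w^*)=0$. This gives
$\|w-w^*\|^2\le\|\Pi(p-p^*)\|^2+c(1+h(w)^2)$. The infimum over $w^*\in\Ws$ is (R$_2$).\done

\section{Proof of Lemma~\ref{l:slow}}
\emph{Step 1: removing the additive constant in {\rm(R$_2$)}.} Let $\tilde w=(\tilde u,\tilde p)$ be any point. If $\kappa h(\tilde w)<\eta$, Lemma~\ref{l:trunc} gives $\dist(\tilde w,\Ws)\le\kappa h(\tilde w)$. Otherwise $1\le\kappa^2h(\tilde w)^2/\eta^2$, and we use (R$_2$). In both cases
\[
\dist^2(\tilde w,\Ws)\le s(\tilde p)^2+c\,h(\tilde w)^2 .
\]
Take $\tilde w=(\hat u,y)$. By Lemma~\ref{l:drift}(ii), $\dist^2(\hat u,\Us)+R^2-s^2\le c\delta^2$. Since $s\le\|\Pi(y-\bar p)\|\le R$ and $\|\hat u-u\|\le\delta$, it follows that
\begin{equation}\label{e:fast}
\dist^2(u,\Us)\le c\delta^2,\qquad\|(I-\Pi)(y-\bar p)\|^2\le R^2-s^2\le c\delta^2 .
\end{equation}

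\emph{Step 2: the case $t=s$.} By (R$_1$), $\|\Pi r\|\le\min\{M,\delta\}$. If $R\ge1$, then $R\|\Pi r\|\le MR\le M\Psi$. If $R<1$, then $R\|\Pi r\|\le R\delta\le\Psi$. Thus
\begin{equation}\label{e:cross}
R\|\Pi r\|\le(1+M)\Psi .
\end{equation}
By \eqref{e:fast} and \eqref{e:cross},
\[
|\langle y-\bar p,r\rangle|\le R\|\Pi r\|+\|(I-\Pi)(y-\bar p)\|\,\delta\le c\Psi .
\]
Formula \eqref{e:V} reads
\[
V(w)-\frac{s^2}{2\tau}=\frac{D(\bar u,u)}\epsilon+\frac{R^2-s^2}{2\tau}+\ell+\langle y-\bar p,r\rangle+\chi\|r\|^2 .
\]
By \eqref{e:elem}, \eqref{e:fast} and the last estimate, each term on the right is at most $c\Psi$ in absolute value.

\emph{Step 3: general $t$.} By \eqref{e:y}, $|s^+-s|\le\rho\|\Pi r\|\le\tau M/N$. For $t$ between $s$ and $s^+$, we use $s\le R$, $\rho\le\tau$ and \eqref{e:cross} to get $|t^2-s^2|\le2\tau R\|\Pi r\|+\tau^2\delta^2\le c\Psi$. Combining this with Step 2 completes the proof.\done

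\section{Proof of Lemma~\ref{l:Phi}}
Write $V=V(w)$ and $\Phi=\Phi(w)$, and choose
\[
\theta=\min\Big\{1,\ \frac{d_1}{2M},\ \frac{\log2}{\tau M},\ \frac{d_4}{8\tau Md_6}\Big\},\qquad\sigma=\frac{\theta d_4}{4(d_6+1/\tau)} .
\]

\emph{Step 1: proof of {\rm(i)}.} The upper bound is clear. For the lower bound, Lemma~\ref{l:bounds}(i) and (R$_1$) give
\[
V\ge\frac{\|\Pi(y-\bar p)+\tau\Pi r\|^2}{2\tau}\ge\frac{\max\{s-\tau M,0\}^2}{2\tau}\ge\frac{s^2}{2\tau}-Ms .
\]
We also have $\int_0^st^2e^{\theta t}dt\le s^3e^{\theta s}/(1+\theta s)$. Indeed, both sides vanish at $s=0$, and the derivative of the right side is $s^2e^{\theta s}(3+3\theta s+\theta^2s^2)/(1+\theta s)^2\ge s^2e^{\theta s}$. Hence
\[
\Phi\ge\frac{e^{\theta s}}{1+\theta s}\Big[V+\theta s\Big(V-\frac{s^2}{2\tau}\Big)\Big]\ge\frac{e^{\theta s}}{1+\theta s}\big[V-\theta Ms^2\big]\ge\frac V2 .
\]
The last step uses $V\ge d_1s^2$ from \eqref{e:V}, together with $\theta M\le d_1/2$ and $e^{\theta s}\ge1+\theta s$.

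\emph{Step 2: $\Phi$ is controlled by $e^{\theta s}\Psi$.} Integration by parts gives
\[
\Phi=e^{\theta s}\Big(V-\frac{s^2}{2\tau}\Big)+\frac1\tau\int_0^ste^{\theta t}dt .
\]
The integral is at most $e^{\theta s}\min\{s^2,s/\theta\}\le e^{\theta s}\Psi/\theta$, because $s\le R$ and $\theta\le1$. By Lemma~\ref{l:slow},
\begin{equation}\label{e:Phiup}
\Phi\le\frac{d_6+1/\tau}\theta\,e^{\theta s}\Psi .
\end{equation}

\emph{Step 3: proof of {\rm(ii)}.} By \eqref{e:y}, $s^+$ does not depend on the drawn block. The definition of $\Phi$ therefore gives the identity
\[
\EE_i\Phi(w^+)-\Phi=e^{\theta s^+}\big[\EE_iV(w^+)-V\big]+\theta\int_s^{s^+}e^{\theta t}\Big(V-\frac{t^2}{2\tau}\Big)dt .
\]
For $t$ between $s$ and $s^+$ we have $\frac12e^{\theta s}\le e^{\theta t}\le2e^{\theta s}$, since $\theta\tau M\le\log2$. Lemma~\ref{l:drift}(i) bounds the first term and Lemma~\ref{l:slow} bounds the second:
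\[
\EE_i\Phi(w^+)-\Phi\le\frac{e^{\theta s}\Psi}N\Big(-\frac{d_4}2+2\theta\tau Md_6\Big)\le-\frac{d_4}{4N}e^{\theta s}\Psi\le-\frac\sigma N\Phi .
\]
The last inequality is \eqref{e:Phiup}. As $\Phi\ge0$ and $1-\sigma/N\le e^{-\sigma/N}$, this proves (ii).\done

\section{Proof of Theorem~\ref{t:main} (Expected linear convergence)}
By Lemma~\ref{l:Phi} and induction on $k$,
\[
\EE V(w^k)\le2\EE\Phi(w^k)\le2e^{-\sigma k/N}\Phi(w^0)\le2e^{\theta s_0-\sigma k/N}V(w^0).
\]
The first inequality in \eqref{e:main} comes from \eqref{e:V}. If $\dist(w^0,\Ws)\le\varrho$, then $s_0\le(1+\rho\|A\|)\varrho$. So Definition~\ref{d:rate} holds with $\Gamma_\varrho=2e^{\theta(1+\rho\|A\|)\varrho}/d_1$.\done

\section{Proof of Corollary~\ref{c:R}}
By Lemma~\ref{l:drift}(i) and $V\ge0$, we have $\delta^2\le NV(w)/d_4$. With \eqref{e:elem} and \eqref{e:main}, this gives $(\EE\|w^{k+1}-w^k\|^2)^{1/2}=O(\alpha^{k/2})$. Summing these bounds shows that $w^k$ converges in mean square to some $w^\infty$ at the stated rate. Finally, $\EE\dist^2(w^\infty,\Ws)=0$ by \eqref{e:main}.\done

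\section{Proof of Theorem~\ref{t:nec} (Necessity)}
(i) Let $w$ satisfy $\varrho:=\dist(w,\Ws)\le1$ and $h:=h(w)<\infty$. Let $(v_u,v_p)\in H(w)$ have norm $h$, and let $w^*$ be the projection of $w$ onto $\Ws$. Since $v_u$ is a subgradient of $L(\cdot,p)$ at $u$, we have $L(u,p)-F^*\le h\varrho$. Hence $L(u,p^*)-F^*\le h\varrho+\|A\|\varrho^2$, and Lemma~\ref{l:bounds}(ii) gives
\[
V(w)\le b_2(\varrho^2+h^2)
\]
with a structural $b_2$.

Next we bound the motion of RPDC started at $w$. Let $w'\in\CC\times\RR^m$, with associated quantities $r',q',\hat u',\delta'$. We have $v_u-\nabla G(u)-A^\top p\in\partial J(u)$, and \eqref{e:opt} at $w'$ gives an element of $\partial J(\hat u')$. The mapping $\partial J$ is monotone and $\nabla K/\epsilon$ is $2a$-strongly monotone, so
\[
2a\|\hat u'-u\|\le h+(B_G+B/\epsilon)\|u'-u\|+\|A\|\|q'-p\| .
\]
Also $\|r'\|\le h+\|A\|\|u'-u\|$ and $\|q'-p\|\le\|p'-p\|+\gamma\|r'\|$. Thus $\delta'\le c(h+\|w'-w\|)$. By \eqref{e:elem} and induction, every path from $w^0=w$ satisfies $\|w^k-w\|\le c_kh$, with $c_k$ independent of $w$.

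On every path, then, $\varrho\le c_kh+\dist(w^k,\Ws)$. Squaring and using Definition~\ref{d:rate},
\[
\varrho^2\le2c_k^2h^2+2\Gamma_1b_2\alpha^k(\varrho^2+h^2).
\]
Fix $k$ with $2\Gamma_1b_2\alpha^k\le\frac12$. Then $\varrho^2\le(4c_k^2+1)h^2$, which is local subregularity with $\eta=1$.

\medskip
(ii) Suppose that $\langle z,Au-b\rangle\ge-\lambda$ on $\CC$ for some $\lambda>0$, and that this function is unbounded above. Since $\CC$ is a product, each $\langle z,A_iu_i\rangle$ is bounded below on $\CC_i$, and one of them, with index $j$, is unbounded above. Given an integer $T\ge1$, we can therefore choose $u^0\in\CC$ such that
\[
\langle z,Au-b\rangle\ge T\lambda\qquad\mbox{for all $u\in\CC$ with }u_j=u_j^0 .
\]
Take $p^0=0$. With probability $(1-1/N)^t\ge2^{-t}$, block $j$ is not drawn in the first $t$ steps. On this event,
\[
\langle z,p^{Tt}\rangle=\rho\sum_{l=1}^{Tt}\langle z,Au^l-b\rangle\ge\rho\big[t\,T\lambda-(T-1)t\,\lambda\big]=\rho\lambda t .
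\]
As $\Ps$ is bounded, this implies $\dist(p^{Tt},\Ps)\ge1$ for large $t$. Hence $\EE\dist^2(w^k,\Ws)\ge2^{-k/T}$ for all large multiples $k$ of $T$. The factor in Definition~\ref{d:rate} must then satisfy $\alpha\ge2^{-1/T}$ for every $T$, which contradicts $\alpha<1$.\done

\section{Proof of Corollary~\ref{c:iff}}
In both parts, sufficiency follows from Proposition~\ref{p:inf} and Theorem~\ref{t:main}. Necessity of local subregularity is Theorem~\ref{t:nec}(i).

In part (ii), suppose that the polyhedral cone $\mathcal K=A(\rec\CC)$ is not a subspace. Then $-Ad\notin\mathcal K$ for some $d\in\rec\CC$. Separation gives $z$ with $\langle z,\cdot\rangle\ge0$ on $\mathcal K$ and $\langle z,Ad\rangle>0$. Since $\CC$ is the sum of a polytope and $\rec\CC$, the function $\langle z,Au\rangle$ is bounded below but not above on $\CC$. By Theorem~\ref{t:nec}(ii), RPDC does not have an expected linear rate.\done

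\section{Proof of Theorem~\ref{t:bp}}
We exhibit a sequence of $O(\log k)$ draws that creates an error of order $k$, and then show that this error cannot be removed in $k$ steps. Here $r$ and $q$ are scalars. Drawing block $i\in\{1,2\}$ performs soft thresholding, so
\begin{equation}\label{e:soft}
u_i^+=u_i-\epsilon q+\xi_i,\qquad|\xi_i|\le i\epsilon .
\end{equation}
Drawing block 3 leaves $u_1,u_2,r$ unchanged and replaces $q$ by $q+\rho r$.

\emph{Step 1: geometric growth.} Let $c_0=2/\epsilon+\rho+2\gamma$, and fix an integer $T$ with $\epsilon(T\rho-c_0)\ge4+4\epsilon$. A \emph{cycle} consists of $T$ draws of block 3 followed by one draw of block 2. Suppose that at the start of a cycle
\begin{equation}\label{e:inv}
|r|\ge1,\qquad|q|\le c_0|r| .
\end{equation}
After the first $T$ draws, $q$ has become $q'=q+T\rho r$, and
\[
\epsilon|q'|\ge(4+4\epsilon)|r|\ge2(|r|+2\epsilon).
\]
The values at the end of the cycle are $r''=r-\epsilon q'+\xi_2$ and $q''=q'-\gamma r+(\rho+\gamma)r''$. Hence
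\[
|r''|\ge\tfrac\epsilon2|q'|\ge2|r|,\qquad|q''|\le\big(\tfrac2\epsilon+\tfrac\gamma2+\rho+\gamma\big)|r''|\le c_0|r''| .
\]
So each cycle preserves \eqref{e:inv} and at least doubles $|r|$. At $w^0=0$ we have $r=-1$ and $q=-\gamma$, which satisfy \eqref{e:inv}.

Let $\mathcal E_j$ be the event that the run begins with $j$ cycles. Its probability is $3^{-(T+1)j}$. On $\mathcal E_j$, at time $(T+1)j$, we have $u_1=0$ and $|r|\ge2^j$.

\emph{Step 2: slow return.} Let $Z=u_1-u_2-1$, so that $|Z|\le\sqrt2\|u-u^*\|$. On $\mathcal E_j$, at time $(T+1)j$, we have $Z=-r-2$, a deterministic value with $|Z|\ge2^j-2$. In the mean increment of $Z$, the terms $\epsilon q$ from \eqref{e:soft} cancel. At every state,
\[
|\EE_iZ^+-Z|=\tfrac13|\xi_1-\xi_2|\le\epsilon .
\]
Take $j=\lceil\log_2(\epsilon k+3)\rceil$. For large $k$ we have $(T+1)j\le k$, and then
\[
\big|\EE[Z^k\mid\mathcal E_j]\big|\ge2^j-2-\epsilon k\ge1 .
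\]

\emph{Step 3: the tail bound.} By \eqref{e:V} and Lemma~\ref{l:drift}(i), $\EE(Z^k)^2\le b_3:=2V(w^0)/d_1$. Step 2 and the Cauchy--Schwarz inequality give
\[
\PP(\mathcal E_j)\le\EE\big[|Z^k|\mathbf 1_{\mathcal E_j}\big]\le\tfrac12\PP(\mathcal E_j)+\big(b_3\,\PP(|Z^k|\ge\tfrac12)\big)^{1/2}.
\]
Thus $\PP(|Z^k|\ge\frac12)\ge9^{-(T+1)j}/(4b_3)$. The event $|Z^k|\ge\frac12$ implies $\|u^k-u^*\|\ge\frac13$. The theorem follows for any $\nu>(T+1)\log_29$.\done

\section{Proof of Proposition~\ref{p:svm}}
(i) For each $p$, the function $L(\cdot,p)$ is proper and lower semicontinuous with bounded domain, so it has a minimizer $u_p$. Then $h(u_p,p)\le\|Au_p-b\|$ is bounded, while $\dist(p,\Ps)\to\infty$ as $\|p\|\to\infty$. So $H$ is not globally subregular. The hypothesis of \cite[Theorem 3]{ZZ} requires global subregularity with $\Ps$ a singleton, and therefore fails whenever $\CC$ is bounded.

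(ii) (SVM) is a convex quadratic program with a nonempty compact feasible set, so it has a saddle point. It is PLQ and its domain is bounded. Apply Corollary~\ref{c:iff}(i).\done

\section{Proof of Proposition~\ref{p:mlp}}
(i) The objective is finite, strongly convex and PLQ. Hence a feasible instance has a saddle point, is locally subregular and satisfies Assumption~\ref{a:3}. Since $A(\rec\CC)=A\RR^n$ is a subspace, Proposition~\ref{p:inf}(iii) and Theorem~\ref{t:main} apply.

(ii) Assumption~\ref{a:3} holds. If $A\RR^n_+$ were a subspace, there would be $d\ge0$ with $Ad=-A\mathbf 1$. Then $d+\mathbf 1$ would be a nonzero recession direction of the bounded feasible set, which is impossible. By Corollary~\ref{c:iff}(ii), RPDC does not have an expected linear rate. With the box, the problem is a feasible convex quadratic program on a bounded domain, and Corollary~\ref{c:iff}(i) applies.\done

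\end{document}
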